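\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\veps}{{\bm\varepsilon}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\cluster}{\mathcal{C}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\train}{\mathcal{M}}
\newcommand{\partition}{\mathcal{F}}
\newcommand{\boundary}{{\partial\partition}}
\newcommand{\interior}{{\overline{\partial\partition}}}
\newcommand{\gap}{\rho_{\partition}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\TV}{{\mathrm{TV}}}

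\title{A Short Analysis of Network Lasso for Semi-Supervised Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the tail bound of Jung and Vesselinova for the total variation error of network Lasso on a partially labelled graph. As printed, this bound is false for every choice of the regularization parameter: its first term counts the nodes of a cluster where it has to count labels. We give a counterexample, and we prove the bound with this count corrected, under the original hypotheses and with better constants. The proof takes about a page and is self-contained. An $\ell_1$ Poincar\'e inequality controls the noise at the labelled nodes directly, and one linear combination of two inequalities then bounds the error. No pseudo-inverse of an incidence matrix and no cone condition are needed.
\end{abstract}

\section{INTRODUCTION}
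\label{sec_intro}

Many datasets come with a graph that links similar data points, while noisy labels are known for only a few of these points. If the true labels are constant on well-connected clusters, the graph allows us to infer the missing ones. The network Lasso (nLasso) \cite{Hallac} does so by fitting the known labels under a total variation penalty.

The accuracy of such estimators is commonly studied through compatibility conditions \cite{BvdG}. This was done in \cite{HR} for fully labelled graphs. For partially labelled graphs and the absolute error loss, \cite{JTM,JT} obtain deterministic bounds in terms of the summed noise magnitudes. For the squared error loss and Gaussian noise, the main theorem of Jung and Vesselinova \cite{JV} states a tail bound in terms of a condition number and the spectral gaps of the clusters. A version for exponential families appears in \cite{JungExp}.

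The argument of \cite{JV} follows \cite{HR} in passing the noise through pseudo-inverses of incidence matrices, whose columns must then be estimated. It goes on to show that the error is approximately clustered (a cone condition), bounds the error on the training set, and substitutes back to bound the variation across and within clusters.

{\bf Contribution.} We give a simpler proof, in which an $\ell_1$ Poincar\'e inequality replaces the pseudo-inverses and a single linear combination replaces the chain of estimates. The statement in \cite{JV} needs a correction, so we do not prove it verbatim: Proposition~\ref{prop_counter} shows that no such proof exists. Our Theorem~\ref{thm_main} has the average number of labels per cluster in place of the cluster size, and it specifies the regularization parameter, which the statement in \cite{JV} leaves open. It keeps all hypotheses and both prefactors, and improves both numerical constants. It implies the printed bound whenever at least a fifth of the nodes are labelled.

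The tools we combine are known. The starting inequality is the usual one for Lasso \cite{BvdG}, and the noise is split into a mean and a remainder in \cite{HR,JV} as well. Pairing the largest noise value with the $\ell_1$ distance to a blockwise constant signal is a device from total variation denoising on geometric graphs \cite{Padilla,HGT}. Lemma~\ref{lem_poincare} is the functional form of the easy half of the discrete Cheeger inequality \cite{AM}, whose form for cuts is applied to total variation minimization in \cite{JungSBM}. We prove it with the signed power map used in Matou\v{s}ek's extrapolation argument \cite{Matousek,dLdlS}.

{\bf Outline.} Sections~\ref{sec_setup} and~\ref{sec_nlasso} recall the model and the estimator. Section~\ref{sec_stat} states and proves the error bound, and then shows why the correction is necessary.

{\bf Notation.} Vectors and matrices are set in boldface, and $\|\mathbf{A}\|_\infty$ is the largest absolute entry of $\mathbf{A}$. The standard normal distribution function is $\Phi$.

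\section{PROBLEM FORMULATION}
\label{sec_setup}

We work in the setting of \cite{JV}. The data points are the nodes $\nodes=\{1,\ldots,N\}$ of a simple connected graph $\graph=(\nodes,\edges,\mathbf{W})$, whose edges $\{i,j\}\in\edges$ have weights $W_{i,j}>0$.

\subsection{Laplacian and Spectral Gap}

The Laplacian of $\graph$ is the symmetric matrix of the quadratic form $\sum_{\{i,j\}\in\edges}W_{i,j}(u_i-u_j)^2$. Its second smallest eigenvalue, the spectral gap $\rho(\graph)$, is the minimum of this form over unit vectors with zero sum. The incidence matrix $\mD$ has non-zero entries $\pm\sqrt{W_{i,j}}$. It enters below only through the number $\|\mD\|_\infty=\max_{\{i,j\}\in\edges}\sqrt{W_{i,j}}$.

\subsection{Linear Regression}

On a training set $\train\subseteq\nodes$ of size $M\geq1$ we observe
\begin{equation}
\label{equ_model}
y_i=\bar{x}_i+\varepsilon_i,\qquad i\in\train,
\end{equation}
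where $\bar{\vx}\in\mathbb{R}^{\nodes}$ is unknown and the $\varepsilon_i$ are independent $\mathcal{N}(0,\sigma^2)$ variables. We write
\[
\langle\vu,\vv\rangle_{\train}:=\frac1M\sum_{i\in\train}u_iv_i,\qquad \|\vu\|_{\train}^2:=\langle\vu,\vu\rangle_{\train}.
\]
A centred Gaussian variable $g$ of variance at most $\sigma^2$ obeys the standard bound
\begin{equation}
\label{equ_tail}
\prob\{|g|>t\}\leq2\exp\big(-t^2/(2\sigma^2)\big),\qquad t>0.
\end{equation}

\subsection{Clustering Hypothesis}

We assume that $\bar{\vx}$ is \emph{clustered}, that is, constant on each member of a partition $\partition=\{\cluster_1,\ldots,\cluster_{|\partition|}\}$ of $\nodes$ into sets that induce connected subgraphs. The edges between different clusters form the boundary $\boundary$, and the remaining edges form $\interior$. For $\mathcal{S}\subseteq\edges$ let
\[
\|\vx\|_{\mathcal{S}}:=\sum_{\{i,j\}\in\mathcal{S}}\sqrt{W_{i,j}}\,|x_i-x_j|.
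\]
The total variation (TV) is $\|\vx\|_{\TV}:=\|\vx\|_{\edges}=\|\vx\|_{\boundary}+\|\vx\|_{\interior}$.

Let $\gap$ be the smallest spectral gap of a subgraph induced by a cluster, and let $\edges(\cluster)$ be the set of edges inside $\cluster$. Thus, for every $\cluster\in\partition$,
\begin{equation}
\label{equ_gap}
\gap\sum_{i\in\cluster}u_i^2\leq\sum_{\{i,j\}\in\edges(\cluster)}W_{i,j}(u_i-u_j)^2\qquad\text{whenever }\sum_{i\in\cluster}u_i=0.
\end{equation}
One-node clusters satisfy \eqref{equ_gap} trivially and are left out of the minimum. Clusters without labels are allowed.

\section{THE NETWORK LASSO}
\label{sec_nlasso}

Given $\lambda>0$, an nLasso estimate is any
\begin{equation}
\label{equ_nlasso}
\hat{\vx}\in\argmin_{\vx\in\mathbb{R}^{\nodes}}\ \widehat{E}(\vx)+\lambda\|\vx\|_{\TV},
\qquad \widehat{E}(\vx):=\frac1M\sum_{i\in\train}(y_i-x_i)^2 .
\end{equation}
The minimizer need not be unique, and our results hold whichever one is chosen.

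\section{STATISTICAL PROPERTIES OF NETWORK LASSO}
\label{sec_stat}

\subsection{Linear Regression with nLasso}

The training set is tied to the clusters by the following condition from \cite{JV}.

\begin{definition}
The set $\train$ satisfies the network compatibility condition (NCC) with constants $K,L>1$ if
\begin{equation}
\label{equ_ncc}
L\|\vz\|_{\boundary}\leq K\|\vz\|_{\train}+\|\vz\|_{\interior}\qquad\text{for all }\vz\in\mathbb{R}^{\nodes}.
\end{equation}
\end{definition}

\begin{theorem}
\label{thm_main}
Let the labels follow \eqref{equ_model} with a clustered signal $\bar{\vx}$. Let $\train$ satisfy the NCC with $L>4$ and $K\in(1,L-2)$, and put $\kappa:=\frac{K+3}{L-3}$. For $\eta>0$, let $\hat{\vx}$ solve \eqref{equ_nlasso} with $\lambda=2\eta L^2/(5K^2)$. Then
\begin{equation}
\label{equ_main}
\prob\{\|\hat{\vx}-\bar{\vx}\|_{\TV}\geq\eta\}\leq
2|\partition|\exp\bigg(-\frac{(M/|\partition|)\,\eta^2}{1250\,\kappa^2\sigma^2}\bigg)
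+2M\exp\bigg(-\frac{M^2\gap^2\eta^2}{800\,\kappa^2\sigma^2\|\mD\|_\infty^2}\bigg).
\end{equation}
\end{theorem}

Under the same hypotheses, and without naming $\lambda$, the main theorem of \cite{JV} bounds this probability by
\begin{equation}
\label{equ_printed}
2|\partition|\exp\bigg(-\frac{|\cluster_l|\,\eta^2}{6300\,\kappa^2\sigma^2}\bigg)
+2M\exp\bigg(-\frac{M^2\gap^2\eta^2}{900\,\kappa^2\sigma^2\|\mD\|_\infty^2}\bigg).
\end{equation}
The index $l$ is not quantified there. As in \cite{JungExp}, we take $\cluster_l$ to be a smallest cluster, which gives the weakest claim.

The second term of \eqref{equ_main} is always at most that of \eqref{equ_printed}. The same holds for the first term when $|\cluster_l|\leq5M/|\partition|$, and in particular when $M\geq N/5$. The factor $|\cluster_l|$ arises in \cite{JV} from averaging the noise over all nodes of a cluster, although only the labelled nodes enter \eqref{equ_nlasso}. The direct repair is to write $\min_l|\cluster_l\cap\train|$ for $|\cluster_l|$. Since $\min_l|\cluster_l\cap\train|\leq M/|\partition|$, Theorem~\ref{thm_main} implies this repaired bound for every training set that satisfies the hypotheses.

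\subsection{Proof of Theorem \ref{thm_main}}

Put $\gamma:=K/L$ and $\vz:=\hat{\vx}-\bar{\vx}$, and abbreviate
\[
a:=\|\vz\|_{\train},\qquad b:=\|\vz\|_{\boundary},\qquad c:=\|\vz\|_{\interior}.
\]
For $i\in\train$, let $\bar{\varepsilon}_i$ be the mean of the noise over the labelled nodes in the cluster of $i$. Fix $\alpha>0$ and suppose for now that
\begin{equation}
\label{equ_event}
\|\bar{\veps}\|_{\train}\leq\alpha
\qquad\text{and}\qquad
\max_{i\in\train}|\varepsilon_i-\bar{\varepsilon}_i|\leq\frac{\lambda M\gap}{8\|\mD\|_\infty}.
\end{equation}
Lemma~\ref{lem_poincare} below gives a clustered signal ${\bm\mu}$ with $\sum_i|z_i-\mu_i|\leq2\|\mD\|_\infty c/\gap$. The vector $\veps-\bar{\veps}$ sums to zero over the labelled nodes of each cluster, so it is orthogonal to ${\bm\mu}$. Hence
\[
\langle\veps,\vz\rangle_{\train}
=\langle\bar{\veps},\vz\rangle_{\train}+\langle\veps-\bar{\veps},\vz-{\bm\mu}\rangle_{\train}
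\leq\alpha a+\lambda c/4 .
\]
Comparing the objective \eqref{equ_nlasso} at $\hat{\vx}$ and at $\bar{\vx}$ gives
\[
a^2-2\langle\veps,\vz\rangle_{\train}\leq\lambda\big(\|\bar{\vx}\|_{\TV}-\|\hat{\vx}\|_{\TV}\big)\leq\lambda(b-c),
\]
where the last step uses the triangle inequality on $\boundary$ and the fact that $\bar{\vx}$ is clustered. These two displays yield $c/2-b\leq(2\alpha a-a^2)/\lambda$. The NCC with $L>4$ yields $b-c/4\leq\gamma a$. Therefore
\begin{equation}
\label{equ_combination}
\|\vz\|_{\TV}=5\Big(\frac c2-b\Big)+6\Big(b-\frac c4\Big)
\leq\frac{2(5\alpha+3\gamma\lambda)a-5a^2}{\lambda}
\leq\frac{(5\alpha+3\gamma\lambda)^2}{5\lambda},
\end{equation}
by maximizing over $a$.

It remains to estimate the probability that \eqref{equ_event} fails. We have $M\|\bar{\veps}\|_{\train}^2=\sum_{\cluster}g_{\cluster}^2$, where the sum runs over the clusters that contain a label and
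$g_{\cluster}:=|\cluster\cap\train|^{-1/2}\sum_{i\in\cluster\cap\train}\varepsilon_i$.
So the first condition fails only if some $|g_{\cluster}|$ exceeds $\alpha\sqrt{M/|\partition|}$. Each $g_{\cluster}$ and each $\varepsilon_i-\bar{\varepsilon}_i$ is centred Gaussian with variance at most $\sigma^2$. By \eqref{equ_tail} and a union bound,
\begin{equation}
\label{equ_general}
\prob\bigg\{\|\vz\|_{\TV}>\frac{(5\alpha+3\gamma\lambda)^2}{5\lambda}\bigg\}
\leq2|\partition|\exp\bigg(-\frac{M\alpha^2}{2|\partition|\sigma^2}\bigg)
+2M\exp\bigg(-\frac{M^2\gap^2\lambda^2}{128\,\sigma^2\|\mD\|_\infty^2}\bigg).
\end{equation}
This holds for all $\alpha,\lambda>0$. For $\lambda=2\eta/(5\gamma^2)$ and $\alpha=\eta/(25\gamma)$, the threshold equals $49\eta/50<\eta$, while $\alpha^2/2=\eta^2/(1250\gamma^2)$ and $\lambda^2/128=\eta^2/(800\gamma^4)$. Finally, $\gamma<\min\{1,\kappa\}$ gives $\gamma^4\leq\gamma^2\leq\kappa^2$, and \eqref{equ_main} follows. \qed

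\begin{lemma}
\label{lem_poincare}
For every $\vz\in\mathbb{R}^{\nodes}$ there is a clustered signal ${\bm\mu}$ with
\[
\gap\sum_{i\in\nodes}|z_i-\mu_i|\leq2\|\mD\|_\infty\|\vz\|_{\interior}.
\]
\end{lemma}

\begin{proof}
Fix a cluster $\cluster$. By the intermediate value theorem there is a number $\mu$ such that the values $u_i:=\operatorname{sign}(z_i-\mu)\sqrt{|z_i-\mu|}$ sum to zero over $\cluster$. If $u_iu_j\geq0$, then $(u_i-u_j)^2\leq|u_i^2-u_j^2|=|z_i-z_j|$. Otherwise, $(u_i-u_j)^2\leq2(u_i^2+u_j^2)=2|z_i-z_j|$. So \eqref{equ_gap} gives
\[
\gap\sum_{i\in\cluster}|z_i-\mu|\leq2\sum_{\{i,j\}\in\edges(\cluster)}W_{i,j}|z_i-z_j|\leq2\|\mD\|_\infty\|\vz\|_{\edges(\cluster)}.
\]
Set $\mu_i:=\mu$ on $\cluster$ and sum over the clusters.
\end{proof}

\subsection{Necessity of the Correction}

This subsection is not used in the proof above. We first show that \eqref{equ_printed} fails however $\lambda$ is chosen.

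\begin{proposition}
\label{prop_counter}
Let $\eta,\sigma>0$ and let $n>m\geq1$ be integers. There is an instance with two clusters of $n$ nodes each, $M=2m$, $\gap=n$ and $\|\mD\|_\infty=1$, which satisfies the NCC with $K=2$ and $L=5$, such that for every $\lambda>0$
\begin{equation}
\label{equ_lower}
\prob\{\|\hat{\vx}-\bar{\vx}\|_{\TV}\geq\eta\}\geq\Phi\big(-5\eta\sqrt{M}/(2\sigma)\big).
\end{equation}
\end{proposition}

As $n\to\infty$ with $m,\eta,\sigma$ fixed, \eqref{equ_printed} tends to zero, whereas the right side of \eqref{equ_lower} is a positive constant. Moreover, $\Phi(-t)=\exp(-(1+o(1))t^2/2)$ as $t\to\infty$. On these instances, the first exponent of \eqref{equ_main} is thus optimal up to a constant factor.

\begin{proof}
Let $\cluster_1$ and $\cluster_2$ be complete graphs on $n$ nodes with unit weights, so that $\gap=n$. Label the nodes $1,\ldots,m$ of $\cluster_1$ and $1',\ldots,m'$ of $\cluster_2$, and join each $i$ to $i'$ by an edge of weight $(5m)^{-2}$. The NCC holds because every $\vz$ satisfies
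\[
5\|\vz\|_{\boundary}=\frac1m\sum_{i=1}^m|z_i-z_{i'}|\leq\frac2M\sum_{i\in\train}|z_i|\leq2\|\vz\|_{\train}.
\]
Let $\bar{\vx}$ equal $5\eta$ on $\cluster_1$ and $0$ on $\cluster_2$. Let $\vs$ equal $1$ on $\cluster_1$ and $-1$ on $\cluster_2$.

Suppose that $\vz:=\hat{\vx}-\bar{\vx}$ has $\|\vz\|_{\TV}<\eta$, and put $d_i:=z_i-z_{i'}$. The mean of the $|d_i|$ is $5\|\vz\|_{\boundary}$, and $|d_i-d_j|\leq\|\vz\|_{\interior}$. Hence $|d_i|<5\eta$, and so $\hat{x}_i>\hat{x}_{i'}$, for all $i\leq m$. For small $\delta>0$, replacing $\hat{\vx}$ by $\hat{\vx}-\delta\vs$ therefore lowers the TV, so it cannot lower $\widehat{E}$. Differentiating at $\delta=0$ gives $\langle\veps-\vz,\vs\rangle_{\train}\geq0$, and thus
\[
\langle\veps,\vs\rangle_{\train}\geq\frac1{2m}\sum_{i=1}^md_i>-\frac{5\eta}{2}.
\]
Since $\langle\veps,\vs\rangle_{\train}\sim\mathcal{N}(0,\sigma^2/M)$, this proves \eqref{equ_lower}.
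\end{proof}

The proof in \cite{JV} arrives at $\|\hat{\vx}-\bar{\vx}\|_{\TV}\leq56\lambda\kappa^2$, which suggests the choice $\lambda=\eta/(56\kappa^2)$. Our argument covers this choice too. Taking $\alpha=\lambda\kappa$ in \eqref{equ_general} gives \eqref{equ_main} with $6272\kappa^2$ in place of $1250\kappa^2$ and $128\cdot56^2\kappa^4$ in place of $800\kappa^2$. We use a different $\lambda$ in Theorem~\ref{thm_main} because this one cannot deliver the second term of \eqref{equ_printed}.

\begin{proposition}
\label{prop_lambda}
For $\lambda=\eta/(56\kappa^2)$, the bound \eqref{equ_printed} can fail even with $\min_l|\cluster_l\cap\train|$ in place of $|\cluster_l|$.
\end{proposition}

\begin{proof}
Take a single cluster, the complete graph on $N\geq M=10^7$ nodes with $\sqrt{W_{i,j}}=700/(MN)$. Let $\bar{\vx}=\mathbf{0}$ and $\sigma=\eta=1$. The boundary is empty, so the NCC holds with $K=2$ and $L=5$. Then $\kappa=5/2$, $\lambda=1/350$ and $M\gap/\|\mD\|_\infty=700$. The claimed bound is
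\[
2\exp(-10^7/39375)+2\cdot10^7\exp(-700^2/5625)<10^{-30}.
\]
The penalty $\lambda\|\vx\|_{\TV}$ is $(2/M)$-Lipschitz in each coordinate, so optimality forces $|\hat{x}_i-y_i|\leq1$ on $\train$. We have $\Phi(-3/2)>0.06$. By Chebyshev's inequality, with probability above $0.99$ at least $M/20$ labels exceed $3/2$ and at least $M/20$ lie below $-3/2$. Also, at least $N/2$ entries of $\hat{\vx}$ are non-negative or at least $N/2$ are non-positive. On this event $|\hat{x}_i-\hat{x}_j|\geq1/2$ for at least $MN/40$ edges, so $\|\hat{\vx}-\bar{\vx}\|_{\TV}\geq700/80>\eta$.
\end{proof}

\section{CONCLUSION}

The TV error of nLasso is bounded by adding a multiple of the NCC to a multiple of the optimality inequality. The spectral gap enters only through an $\ell_1$ Poincar\'e inequality, which leaves one Gaussian variable to control per cluster and one per label. These account for the two terms of the bound in \cite{JV} and for their prefactors $2|\partition|$ and $2M$. The first term has to depend on the number of labels, since unlabelled nodes can improve the connectivity of a cluster but cannot average out its noise.

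\end{document}
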